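# The Exact Price of an Unknown Channel in Federated Learning and Multi-Width Model Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slimmable federated learning (SlimFL) avoids channel probing by sending model segments with superposition coding (SC). We ask how much a transmitter must lose by not knowing its channel when *any* code is allowed. For large models and widely uncertain channels, the answer is $s/(1+s)$ of the $\log(1+s)$ nats that a complex channel use carries at signal-to-noise ratio (SNR) $s$. The main result is a converse that holds for every encoder at every block length. A code built from random polynomials shows that it is tight, and two exact results follow. First, for every Gaussian source of infinite rank, the smallest high-SNR gap between one code and the Shannon limit is a factor of $e$, or 4.34 dB. The gap of SC is unbounded, whatever the number of layers. Second, the minimax convergence constant of federated learning with stateless devices is governed by $\mathbb E[\log(1+s)-s/(1+s)]$, up to an error that vanishes as the fading law spreads out.

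## I. Introduction

Wireless federated learning (FL) sends large updates over channels that change from round to round. Measuring every channel before every transmission is costly. SlimFL, proposed by Baek et al. [1], avoids this cost. Each device splits its model into two segments and superposes them, and the server decodes as many as the channel permits. The convergence bound of [1] depends on the two decoding probabilities through $1/p_1+1/p_2$. Its authors optimize the power split and suggest adding more widths.

This leaves the underlying question open. With unlimited widths, ideal compression and arbitrary codes, can an uninformed device be as useful as one that knows its SNR? If it cannot, how large is the unavoidable loss, and does SC attain it?

The difficulty is the converse. A model has far more coordinates than there are channel uses. In this regime of bandwidth compression, the classical outer bound says only that each SNR obeys its own Shannon limit [8]. It does not exclude a code that is optimal at all SNRs at once.

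Our contributions are as follows.

1. We prove that every code loses about $s/(1+s)$ nats on average over a long chain of separated SNRs (**Theorem 1**). The bound is explicit and independent of the block length and the source. It extends to arbitrary fading laws (**Corollary 1**).
2. We show that the converse is tight, using a *soft* form of superposition in which no layer is ever decoded (**Theorem 2**).
3. We deduce that the price of an unknown SNR is exactly a factor of $e$ for every Gaussian source of infinite rank, including every summable power-law spectrum and the Wiener process (**Theorem 3**).
4. We determine the minimax convergence constant of FL over widely spread fading, for large models and stateless devices (**Theorem 4**).

## II. Related Work

### A. Superposition Coding and Source Broadcast

SC is due to Cover [2], and Bergmans [3] proved it optimal for sending messages over Gaussian broadcast channels. Continuous layering for fading channels was optimized for rate in [4] and for distortion in [5]. Hybrid digital-analog codes improve on SC for Gaussian sources [6].

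On the converse side, Tian, Diggavi and Shamai [7] extended the bound of Reznic, Feder and Zamir. They located the distortion region within a factor equal to the number of receivers. Under bandwidth compression, their outer bound reduces to the point-to-point bounds [8]. A similar obstruction for binary sources is noted in [9]. Like these works, we reveal a noisy copy of the source to the receiver. We replace their entropy-power argument with an inequality for posterior covariance matrices.

### B. FL Convergence Limits

Jha, Mayekar and Tyagi [10] bounded the convergence rate of optimization over a Gaussian channel of known SNR, and showed that linear analog codes are suboptimal. Barnes and Özgür [11] bounded Fisher information by mutual information. For fading channels, their bound gives the ergodic capacity $\mathbb E\log(1+s)$. We use their Fisher-information reduction and identify how much of this bound is unattainable.

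### C. Tools from Statistical Physics

The time change in our converse is that of the Föllmer process; see [12]. Spin-glass codes go back to Sourlas, and Fyodorov studied random polynomial encodings on the sphere [13]. The function $-\log(1-q)-q$ is the known high-temperature threshold for spherical spin glasses [14]. Our encoder is a likelihood encoder [15], analyzed by Mourrat's Hamilton–Jacobi method [16].

## III. Channel Model and Multi-Width Sources

### A. Codes

A *code* maps a source $X$ to an input $u\in\mathbb R^n$ with $\|u\|^2\le n$. It may use private randomness and shared randomness $\Omega$, both independent of $X$. A receiver with SNR $s$ knows $s$ and $\Omega$ and observes
$$Y_s=su+B_s,$$
where $B$ is an independent standard Brownian motion in $\mathbb R^n$. This is the Gaussian channel, with all SNRs realized on one probability space. The encoder does not know $s$.

Logarithms are natural. Rates are in nats per two real channel uses, so capacity is $\log(1+s)$. We write
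$$q_s=\frac{s}{1+s}.$$

### B. Sources and Rate Loss

Fix summable variances $v_1\ge v_2\ge\cdots\ge0$ with $v_1>0$. The source has independent entries $X_{li}\sim\mathcal N(0,v_i)$ for $l\le n$ and $i\ge1$. Its *rank* is the number of positive $v_i$. The distortion of a code is
$$D(s)=\tfrac1n\mathbb E\|X-\mathbb E[X\mid Y_s,\Omega]\|^2.$$

For a water level $0<\tau\le v_1$, put
$$R_\tau=\sum_i\log_+(v_i/\tau),\qquad D_\tau=\sum_i\min(v_i,\tau).$$
The distortion-rate function is defined by $D^*(R_\tau)=D_\tau$, and the Shannon limit is $D^*(\log(1+s))$. At rate $R$, only the $k(R)$ leading components with $v_i>\tau$ are described. Thus $k(R)$ plays the role of the model width. Almost everywhere,
$$\frac{dD^*}{dR}=-\tau,\qquad \frac{d\log\tau}{dR}=-\frac1{k(R)}.\tag{1}$$

We convert distortion into rate along a tangent of $D^*$ and define the *loss*
$$L_\tau(s)=\log(1+s)-R_\tau+\frac{D(s)-D_\tau}{\tau}.\tag{2}$$
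For $X\sim\mathcal N(0,I_d)$ and $\tau=1$, this becomes
$$L(s)=\log(1+s)-\tfrac1n\mathbb E\|\mathbb E[X\mid Y_s,\Omega]\|^2.\tag{3}$$
We use (3) for every $d$, whether or not $n$ divides $d$.

### C. The Loss of Superposition Coding

Suppose SC delivers cumulative rate $R(s)$ at SNR $s$. For $s_1<\dots<s_M$ and $1/s_{M+1}=0$, the capacity region [3], [7, eq. (22)] requires
$$\sum_{j=1}^M\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)e^{R(s_j)}\le1+\frac1{s_1}.$$
Taking $s_j=2^{j-1}s_1$ with $s_1\ge1$ gives
$$\sum_{j=1}^M\frac{e^{R(s_j)}}{1+s_j}\le4.\tag{4}$$
Since $R$ is nondecreasing, it follows that $\log(1+s)-R(s)\to\infty$. By Jensen's inequality, the mean loss under log-uniform fading on $[1,2^M]$ is at least $\log(M/4)$.

## IV. A Converse for Arbitrary Codes

For a random matrix $A$, write $|A|^2=\frac1n\mathbb E\|A\|_F^2$. We need two matrix inequalities.

**Lemma 1 (Cross-covariance).** *If $\begin{pmatrix}P&C\\C^\top&U\end{pmatrix}\succeq0$, then $\|C\|_F^2\le\|P\|_F\|U\|_F$.*

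*Proof.* In singular bases of $C$, its singular values satisfy $c_i^2\le P_{ii}U_{ii}$. Sum over $i$ and apply the Cauchy–Schwarz (C-S) inequality. ∎

**Lemma 2 (Matrix supermartingales).** *Let $\Gamma_1,\dots,\Gamma_{m+1}$ be square-integrable symmetric matrices adapted to a filtration $(\mathcal F_j)$. Suppose $P_j=\Gamma_j-\mathbb E[\Gamma_{j+1}\mid\mathcal F_j]\succeq0$ for $j\le m$. Then*
$$\Big(\sum_{j\le m}|P_j|^2\Big)^{1/2}\le\Big(\sum_{j\le m}|\Gamma_j|^2\Big)^{1/2}+|\Gamma_{m+1}|.$$

*Proof.* Let $b$ denote the left side, and assume $b>|\Gamma_{m+1}|$. Put $P=\sum_jP_j$. Positive semidefinite matrices have nonnegative inner products, so $|P|\ge b$. Since $\Gamma_j=\mathbb E[\Gamma_{m+1}+\sum_{i\ge j}P_i\mid\mathcal F_j]$,
$$\frac1n\sum_j\mathbb E\langle\Gamma_j,P_j\rangle=\frac1n\mathbb E\langle\Gamma_{m+1},P\rangle+\frac{|P|^2+b^2}{2}\ge b^2-|\Gamma_{m+1}|\,b.$$
The last step holds because $y^2/2-|\Gamma_{m+1}|y$ is increasing for $y\ge b$. By C-S, the left side is at most $b(\sum_j|\Gamma_j|^2)^{1/2}$. ∎

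In Lemma 2 the terminal matrix is charged only once, however long the chain. This will prevent a code from repeating, at many SNRs, an advantage that it can gain at one.

**Theorem 1 (Price of an unknown SNR).** *Take any code, any source of Sec. III-B and any water level, and let $L$ be the loss (2) or (3). Then $L\ge0$. Moreover, if $\lambda\ge4$, $s_1>0$ and $s_{j+1}\ge\lambda s_j$ for $1\le j\le m$, then*
$$\frac1m\sum_{j=1}^m\big[L(s_j)-q_{s_j}\big]\ge-11\Big(\frac{L(s_{m+1})\log\lambda}{m}\Big)^{1/3}-\frac{18\log\lambda}{\lambda}.\tag{5}$$

*Proof.* We may assume finite rank. Indeed, treating the components beyond $i_0$ as private randomness leaves the other estimation errors unchanged, and $L$ converges as $i_0\to\infty$.

Divide each entry of positive variance by $\sqrt{\min(v_i,\tau)}$, and now call the result $X\in\mathbb R^d$. Then $\log\det\operatorname{Cov}X=nR_\tau$. All information quantities below are conditional on $\Omega$.

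**Step 1: A potential.** For $t\in[0,1)$, let $W_t=\sqrt{t/(1-t)}\,X+Z$, where $Z$ is an independent standard Gaussian vector. Let $\mathcal F_{t,s}$ be generated by $\Omega$, $W_t$ and $(Y_{s'})_{s'\le s}$. Define
$$\Gamma=\frac{\operatorname{Cov}(X\mid\mathcal F_{t,s})-(1-t)I}{(1-t)^2},\qquad C=\frac{\operatorname{Cov}(X,u\mid\mathcal F_{t,s})}{1-t},\qquad U=\operatorname{Cov}(u\mid\mathcal F_{t,s}).$$
Put $V=-\frac1n\mathbb E\operatorname{tr}\Gamma$ and $\varepsilon=\frac1n\mathbb E\operatorname{tr}U$, and let
$$\Psi(t,s)=\tfrac1n\big[d\log(2\pi e(1-t))-2h(X\mid\mathcal F_{t,s})+2I(u;Y_s\mid X)\big].$$

We use two standard identities [17], [18]. Suppose a block $A$ of a vector $\zeta$ with finite moments of all orders is observed in independent Gaussian noise at SNR $r$, along with other observations. Then the mutual information has $r$-derivative $\frac12\mathbb E\operatorname{tr}\operatorname{Cov}(A\mid\cdot)$, and
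$$\partial_r\mathbb E\operatorname{Cov}(\zeta\mid\cdot)=-\mathbb E[\operatorname{Cov}(\zeta,A\mid\cdot)\operatorname{Cov}(A,\zeta\mid\cdot)].$$
Applied to $\zeta=(X,u)$, with $\frac{d}{dt}\frac{t}{1-t}=(1-t)^{-2}$, they give
$$\partial_t\Psi=-V,\quad\partial_s\Psi=\varepsilon,\quad\partial_tV=|\Gamma|^2,\quad\partial_sV=-\partial_t\varepsilon=|C|^2,\quad\partial_s\varepsilon=-|U|^2.\tag{6}$$
The linear estimator $Y_s/(1+s)$ shows that $\varepsilon\le1/(1+s)$.

Put $\ell=\Psi-(1-t)V$. Direct substitution gives
$$\ell=\tfrac2n\,\mathbb E\,D_{\rm KL}\big(P_{X\mid\mathcal F_{t,s}}\,\big\|\,\mathcal N(\mathbb E[X\mid\mathcal F_{t,s}],(1-t)I)\big)+\tfrac2nI(u;Y_s\mid X)\ge0.$$
By (6), $\partial_t\ell=-(1-t)|\Gamma|^2$ and $\partial_t[\Psi/(1-t)]=\ell/(1-t)^2$. Therefore
$$\int_0^1(1-t)|\Gamma(t,s)|^2dt\le\ell(0,s),\qquad\Psi(t,s)\ge(1-t)\Psi(0,s).\tag{7}$$

Let $c(s)=\log(1+s)-\frac2nI(u;Y_s)$. Then $c(0)=0$ and $c'(s)=\frac1{1+s}-\varepsilon(0,s)\ge0$. Furthermore,
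$$c(s)+\ell(0,s)=\log(1+s)-R_\tau+\tfrac1n\big(\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid\mathcal F_{0,s})-d\big)\le L(s).\tag{8}$$
To check the inequality, consider an entry whose mean squared error before rescaling is $a$. If $v_i\ge\tau$, it contributes equally to both sides. If $v_i<\tau$, then $a\le v_i$ gives $(a-v_i)/v_i\le(a-v_i)/\tau$. In particular, $L\ge0$.

**Step 2: Trading the channel for side information.** Fix $s$ and put $f(t)=\Psi(t,(1-t)s)$. By (6), $f'=-V-s\varepsilon$ and $f''=-Q$, where
$$Q=|\Gamma|^2-2s|C|^2+s^2|U|^2$$
and the matrices are evaluated at $(t,(1-t)s)$.

Let $\delta=1/\lambda$. By (7) and $\varepsilon\le1/s$,
$$f(1-\delta)\ge\delta\Psi(0,\delta s)\ge\delta f(0)-\delta\log\lambda.$$
Since $f(0)+f'(0)=\ell(0,s)-s\varepsilon(0,s)$, Taylor's formula yields
$$(1-\delta)\big[\ell(0,s)-s\varepsilon(0,s)\big]\ge\int_0^{1-\delta}(1-\delta-t)Q\,dt-\frac{\log\lambda}{\lambda}.\tag{9}$$

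**Step 3: The average of $Q$ is almost nonnegative.** Fix $\beta\in(0,1]$. Let $s=\omega s_j$, where $j$ is uniform on $\{1,\dots,m\}$ and $\omega$ is uniform on $[1,1+\beta]$. A bar denotes the average over $j$ and $\omega$.

Fix $t$. Set $\sigma_j=(1-t)\omega s_j$ for $j\le m$, and $\sigma_{m+1}=s_{m+1}$. Then $\Delta_j=\sigma_{j+1}-\sigma_j\ge\lambda\sigma_j/4$. A subscript $j$ on a matrix denotes evaluation at $(t,\sigma_j)$.

Conditionally on $\mathcal F_{t,\sigma_j}$, the pair
$$\Big(\frac{\mathbb E[X\mid\mathcal F_{t,\sigma_{j+1}}]}{1-t},\ \frac{Y_{\sigma_{j+1}}-Y_{\sigma_j}}{\Delta_j}\Big)$$
has covariance $\begin{pmatrix}P_j&C_j\\C_j^\top&U_j'\end{pmatrix}$, where
$$P_j=\Gamma_j-\mathbb E[\Gamma_{j+1}\mid\mathcal F_{t,\sigma_j}],\qquad U_j'=U_j+I/\Delta_j.$$
Define
$$g^2=\overline{|\Gamma_j|^2},\qquad a^2=\overline{s^2|U_j'|^2},\qquad\eta=|\Gamma(t,s_{m+1})|/\sqrt m.$$
Apply Lemma 1, C-S, and then Lemma 2 with $\omega$ included in the filtration. This gives
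$$\overline{s|C_j|^2}\le\big(\overline{|P_j|^2}\big)^{1/2}a\le(g+\eta)a.$$
Also,
$$|U_j'|^2=|U_j|^2+\frac{2\varepsilon(t,\sigma_j)}{\Delta_j}+\frac1{\Delta_j^2}\le|U_j|^2+\frac{12}{\lambda\sigma_j^2}.$$
Consequently,
$$\overline Q\ge g^2-2(g+\eta)a+a^2-\frac{12}{\lambda(1-t)^2}\ge-2\eta a-\frac{12}{\lambda(1-t)^2}.\tag{10}$$

To bound $a$, put $y=(1-t)s_j$ and use $|U|^2=-\partial_s\varepsilon$:
$$\mathbb E_\omega\big[\sigma_j^2|U_j|^2\big]\le4y^2\,\frac{\varepsilon(t,y)}{\beta y}\le\frac4\beta.$$
Hence $(1-t)^2a^2\le4/\beta+12/\lambda\le7/\beta$.

**Step 4: Integration.** Let $x=L(s_{m+1})(\log\lambda)/m$. By C-S, (7) and (8), $\int_0^{1-\delta}\eta\,dt\le\sqrt x$. Insert (10) into the average of (9), and use $1-\delta\ge3/4$:
$$\overline{\ell(0,s)-s\varepsilon(0,s)}\ge-8\sqrt{x/\beta}-\frac{18\log\lambda}{\lambda}.$$

Next, $s\varepsilon(0,s)=q_s-sc'(s)$. The intervals $[s_j,(1+\beta)s_j]$ are disjoint and lie below $s_{m+1}$, so
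$$\overline{sc'(s)}\le\frac{2c(s_{m+1})}{\beta m}\le\frac{2x}{\beta}.$$
Distortion is nonincreasing in the SNR, so $L(s_j)\ge L(s)-\beta\ge\ell(0,s)-\beta$. Finally, $q_s\ge q_{s_j}$. The left side of (5) is therefore at least
$$-\beta-8\sqrt{x/\beta}-\frac{2x}{\beta}-\frac{18\log\lambda}{\lambda}.$$
For $0<x\le1$, take $\beta=x^{1/3}$. For $x=0$, let $\beta\to0$. For $x>1$, (5) follows from $L\ge0$. ∎

For a fading law $\nu$ on $(0,\infty)$, define
$$\rho(\nu)=\sup_{a>0}\nu([a,2a]).$$
This is the transmitter's best chance of guessing a 3 dB window that contains its SNR.

**Corollary 1 (Arbitrary fading).** *There is a universal constant $c_0$ such that every code satisfies*
$$\mathbb E_\nu L(s)\ge\mathbb E_\nu q_s-c_0\,\rho(\nu)^{1/5}.$$

*Proof.* Since $L\ge0$, we may assume that $\rho$ is small. Put
$$p=\lceil\log_2(1/\rho)\rceil,\quad\lambda=2^p,\quad M=\lfloor1/(2p\rho)\rfloor,\quad J=\lceil\rho^{1/4}M\rceil.$$
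For $z\in(0,1)$ and $j\le M$, let $s_j$ be the $(j-z)/M$ quantile of $\nu$. The interval $[s_j,s_{j+1}]$ has mass at least $1/M>p\rho$, so $s_{j+1}\ge\lambda s_j$.

It suffices to bound $\frac1M\sum_j[L(s_j)-q_{s_j}]$ and then average over $z$. This quantity is nonnegative if $\sum_jL(s_j)\ge M$. Otherwise, some index $m+1>M-J$ has $L(s_{m+1})\le M/J\le\rho^{-1/4}$. Apply (5) to the first $m\ge M/2$ terms. At most $J$ terms remain, and each is at least $-1$. The total error is $O(\rho^{1/4}p^{2/3})=O(\rho^{1/5})$. ∎

## V. Soft Superposition Coding

### A. Code Construction

Let $\xi_1,\dots,\xi_A$ be polynomials $\xi_i(x)=\sum_{k\ge2}c_{ik}x^k$ with $c_{ik}\ge0$ and $\xi_i(1)<1$. Define feature maps
$$\psi_i(u)=\bigoplus_k\sqrt{c_{ik}}\,(u/\sqrt n)^{\otimes k},\qquad\text{so that}\qquad\langle\psi_i(u),\psi_i(u')\rangle=\xi_i(\langle u,u'\rangle/n).$$
Let $\Omega=(\gamma_{li})$ consist of independent standard Gaussian vectors. Take $u$ uniform on the sphere of radius $\sqrt n$ and standard Gaussians $Z_{li}$, all independent. Set
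$$\tilde X_{li}=\langle\gamma_{li},\psi_i(u)\rangle+\sqrt{1-\xi_i(1)}\,Z_{li},\qquad l\le n,\ i\le A.\tag{11}$$
Marginally, $\tilde X$ is standard Gaussian. The next lemma, proved in the Appendix, says when it stays nearly so given $\Omega$.

**Lemma 3 (Covering).** *Let*
$$H(q)=-\sum_i\log(1-\xi_i(q)),\qquad H_*(q)=-\log(1-q)-q.$$
*If $H\le\varrho H_*$ on $[0,1)$ for some $\varrho\in(0,1)$, then $I(\Omega;\tilde X)=o(n)$.*

Put $r_0=r_1=0$ and $r_k=\sum_{j=2}^k1/j$. Let $N$ be geometric, with $\Pr(N\ge k)=q_s^k$. Then
$$\mathbb E\,r_N=\sum_{k\ge2}\frac{q_s^k}{k}=H_*(q_s)=\log(1+s)-q_s.\tag{12}$$

**Theorem 2 (Soft superposition).** *For every summable spectrum, one sequence of codes satisfies*
$$\limsup_{n\to\infty}D(s)\le\mathbb E\,D^*(r_N)\qquad\text{for all }s>0.$$

*Proof.* Fix $p\ge2$ and $\varrho\in(0,1)$. Let $\tau_k$ be the water level at rate $\varrho r_{\min(k,p)}$, and put $a_{ik}=\min(1,\tau_k/v_i)$. Only finitely many components, say $i\le A$, have $v_i>\tau_p$. The others are estimated by zero.

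For $i\le A$, set $c_{ik}=a_{i,k-1}-a_{ik}$. Summation by parts gives $1-\xi_i(q_s)=\mathbb E\,a_{iN}$. By Jensen's inequality and (12),
$$H(q_s)\le\mathbb E\sum_i\log(1/a_{iN})\le\varrho\,\mathbb E\,r_N=\varrho H_*(q_s).$$
Thus Lemma 3 applies.

Standardize the retained source entries to a vector $X'$. Talagrand's inequality [19] states that $W_2^2(P,\mathcal N(0,I))\le2D_{\rm KL}(P\|\mathcal N(0,I))$. Given $\Omega$, the encoder can therefore transport $X'$ to a vector $\tilde X$ with the conditional law defined by (11), such that
$$\mathbb E\|X'-\tilde X\|^2\le2I(\Omega;\tilde X)=o(n).$$
It then draws $u$ from the posterior given $(\Omega,\tilde X)$ and transmits it. The triple $(\Omega,u,\tilde X)$ has exactly the law (11). In particular, $(u,Y_s)$ is independent of $\Omega$.

The receiver forms $\hat u=Y_s/(1+s)$ and outputs $\sqrt{v_i}\langle\gamma_{li},\psi_i(\hat u)\rangle$. Both $\langle u,\hat u\rangle/n$ and $\|\hat u\|^2/n$ converge to $q_s$ in every moment. Hence
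$$\mathbb E\big(\tilde X_{li}-\langle\gamma_{li},\psi_i(\hat u)\rangle\big)^2=1-\xi_i(1)+\mathbb E\|\psi_i(u)-\psi_i(\hat u)\|^2\to1-\xi_i(q_s).$$
The limiting distortion of this receiver is $\mathbb E\,D^*(\varrho r_{\min(N,p)})$.

Let $p\to\infty$ and $\varrho\to1$, and diagonalize over rational $s$. Monotonicity of $D$ and continuity of the bound cover the remaining $s$. ∎

In the language of SlimFL, layer $k\ge2$ has rate $1/k$ and acts as if it arrived with probability $q_s^k$. The layers share one signal and are distinguished by polynomial degree instead of power.

### B. The Exact SNR Gap

For a sequence of codes, define $R(s)$ by $D^*(R(s))=\limsup_nD(s)$, and put
$$\operatorname{gap}(s)=(1+s)e^{-R(s)}.$$
At high SNR, this is the factor in power that an informed transmitter could save at the same distortion.

**Theorem 3 (The factor $e$).** *For every summable spectrum of infinite rank,*
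$$\min_{\text{code sequences}}\ \limsup_{s\to\infty}\ \operatorname{gap}(s)=e.$$

*Proof.* Infinite rank implies $k(R)\to\infty$. By (1), locally uniformly in $x$,
$$\frac{D^*(R)-D^*(R+x)}{\tau(R)}\to x\qquad(R\to\infty).\tag{13}$$

Suppose that $\log\operatorname{gap}(s)\le b<1$ for all large $s$. Fix $m$ and $\lambda\ge4$. Apply Theorem 1 with $s_j=a\lambda^j$ and $\tau=\tau(\log(1+a))$. Let $n\to\infty$ and then $a\to\infty$. By (13), each $L_\tau(s_j)$ has upper limit at most $b$. Hence
$$b-1\ge-11\Big(\frac{b\log\lambda}{m}\Big)^{1/3}-\frac{18\log\lambda}{\lambda}.$$
Letting $m\to\infty$ and then $\lambda\to\infty$ gives a contradiction.

For achievability, put $\bar R=\log(1+s)-q_s$ and $x=r_N-\bar R$, so that $\mathbb Ex=0$. We have
$$r_N=\log(1+N)+O(1),\qquad\mathbb E(1+N)=1+s,\qquad\Pr(1+N\le y)\le\frac{y}{1+s}.$$
Thus $\Pr(|x|>y)=O(e^{-y})$, uniformly in $s$. Since $k(R)\ge2$ for large $R$, (1) bounds the ratio in (13) at $R=\bar R$ by $O(|x|e^{|x|/2})$. This ratio is therefore uniformly integrable, and
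$$\mathbb E\,D^*(r_N)=D^*(\bar R)+o(\tau(\bar R)).$$
By convexity, the right side is at most $D^*(\bar R-o(1))$. The codes of Theorem 2 thus satisfy $\log\operatorname{gap}(s)\le1+o(1)$. ∎

## VI. FL Convergence Analysis

A server minimizes $F=\frac1K\sum_{k=1}^KF^k$ over a closed ball $\Theta\subset\mathbb R^d$, using $K$ devices and $T$ rounds. Let $\theta^*$ be the minimizer.

**Assumption 1 (Curvature).** *On $\Theta$, $\mu I\preceq\nabla^2F\preceq\kappa\mu I$, where $\mu>0$ and $\kappa>1$ are fixed.*

**Assumption 2 (Local gradients).** *When queried at $\theta$, device $k$ draws a fresh, independent, unbiased estimate of $\nabla F^k(\theta)$ with norm at most $G$. The local data may be arbitrarily non-IID.*

**Assumption 3 (Protocols).** *In each round, the server selects a query and an encoder for every device, using all past observations and shared randomness. The downlink is noiseless. Devices are stateless: each encodes only its current gradient into $n$ uses of its own channel, with $\|u\|^2\le n$. The SNRs are i.i.d. with law $\nu$, and the server learns each one upon reception.*

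Let $\mathcal E_T$ be the minimax value of $\mathbb E\|\hat\theta_T-\theta^*\|^2$ over protocols and problems, maximized over the ball $\Theta$. Define the effective rate $\mathsf C_T$ by
$$\mathcal E_T=\frac{G^2}{\mu^2KT}\cdot\frac{d}{n\,\mathsf C_T}.\tag{14}$$
For $X\sim\mathcal N(0,I_d)$, also define
$$\mathsf C_{n,d}=\sup_{\text{codes}}\int\tfrac1n\mathbb E\|\mathbb E[X\mid Y_s,\Omega]\|^2\,\nu(ds).$$

**Lemma 4 (From coding to learning).** *With $o_d(1)\to0$ as $d\to\infty$,*
$$\big(\sqrt{\mathsf C_{n,d}}-\sqrt{2/n}\big)_+^2\le\liminf_{T\to\infty}\mathsf C_T\le\limsup_{T\to\infty}\mathsf C_T\le(1+o_d(1))\,\mathsf C_{n,d}.$$

*Proof. Achievability.* Fix a code and let $\hat X=\mathbb E[X\mid s,Y_s,\Omega]$ with $s\sim\nu$. Put
$$X^\circ=\sqrt d\,X/\|X\|,\qquad w=\mathbb E\|\hat X\|^2/d,\qquad\alpha=\mathbb E\langle X^\circ,\hat X\rangle/d.$$
Since $\mathbb E\|X-X^\circ\|^2\le2$, we have $\alpha\ge w-\sqrt{2w/d}$. We may assume that this is positive.

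A device with gradient $g$ chooses $x=\pm\sqrt d\,g/\|g\|$ with probabilities $(1\pm\|g\|/G)/2$, using any direction if $g=0$. It encodes $X=\chi Ox/\sqrt d$, where $O$ is a fresh shared Haar orthogonal matrix and $\chi^2$ is an independent chi-squared variable with $d$ degrees of freedom. Then $X$ is standard Gaussian and independent of $x$.

Given $(x,X,\hat X)$, the matrix $O$ is uniform subject to $Ox=X^\circ$. Hence $\mathbb E[O^\top\hat X\mid x]=\alpha x$. The estimate $G\,O^\top\hat X/(\alpha\sqrt d)$ is thus unbiased for $g$, with second moment $G^2w/\alpha^2$. Its average over devices has variance at most $\mathsf B=G^2w/(K\alpha^2)$.

Run projected stochastic gradient descent with step $1/(\mu(t+\kappa))$. The noiseless step fixes $\theta^*$ and contracts by the factor $1-1/(t+\kappa)$. So $\Delta_t=\mathbb E\|\theta_t-\theta^*\|^2$ satisfies
$$(t+\kappa)^2\Delta_{t+1}\le(t+\kappa-1)^2\Delta_t+\mathsf B/\mu^2.$$
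Assumptions 1 and 2 give $\Delta_1\le4G^2/\mu^2$. Therefore $\limsup_TT\mathcal E_T\le\mathsf B/\mu^2$, and optimizing over codes proves the first inequality.

*Converse.* Fix $0<\eta<\min(1/2,\kappa-1)$. Let $\mu'=(1+\eta)\mu$ and $\sigma=(1-2\eta)G/\sqrt d$, and let $\Theta$ have diameter $\eta G/\mu'$. For $\theta^*\in\Theta$, every device returns the projection of
$$\mu'(\theta-\theta^*)+\sigma X,\qquad X\sim\mathcal N(0,I_d),$$
onto the ball of radius $G$.

This projection is the gradient of the Huber function. Its mean is therefore the gradient of a smooth $F$ with
$$\mu'\Pr\big(\sigma\|X\|<(1-\eta)G\big)\,I\preceq\nabla^2F\preceq\mu'I.$$
Assumption 1 holds for large $d$, and $\theta^*$ minimizes $F$ by symmetry.

Fix $\theta^*$, the past and the shared randomness. The map from $X$ to the channel input is then a code. The score of the output with respect to $\theta^*$ is $-(\mu'/\sigma)\mathbb E[X\mid s,Y_s]$, as in [11]. By the chain rule, the transcript has Fisher information of trace at most $\mathcal I=KTn\mathsf C_{n,d}\mu'^2/\sigma^2$.

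Take a smooth prior supported inside $\Theta$, with finite Fisher trace $\mathcal J$. The van Trees inequality [20] gives $\mathcal E_T\ge d^2/(\mathcal I+\mathcal J)$. Hence
$$\limsup_T\mathsf C_T\le\Big(\frac{1+\eta}{1-2\eta}\Big)^2\mathsf C_{n,d}$$
for all large $d$, and $\eta$ was arbitrary. ∎

**Theorem 4 (Optimal convergence without channel knowledge).** *Suppose Assumptions 1–3 hold and $\mathbb E_\nu\log(1+s)<\infty$. Put*
$$\mathsf C_\star=\mathbb E_\nu\Big[\log(1+s)-\frac{s}{1+s}\Big].$$
*Let $T\to\infty$, and then $n\to\infty$ with $d/n\to\infty$. Every limit point of $\mathsf C_T$ in (14) lies in*
$$\big[\mathsf C_\star,\ \mathsf C_\star+c_0\,\rho(\nu)^{1/5}\big].$$

*Proof.* Corollary 1 and (3) give $\mathsf C_{n,d}\le\mathsf C_\star+c_0\rho^{1/5}$ for all $n$ and $d$.

For the lower bound, fix an integer $A$ and encode only $An$ coordinates. Here $D^*(R)=Ae^{-R/A}$. Theorem 2 and Fatou's lemma give
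$$\liminf\mathsf C_{n,d}\ge\mathbb E_\nu\mathbb E\big[A(1-e^{-r_N/A})\big].$$
As $A\to\infty$, the right side increases to $\mathsf C_\star$ by (12). Now apply Lemma 4. ∎

Three comparisons help to interpret the theorem.

**The value of probing.** If devices know their SNR and keep the same power, Lemma 4 and Shannon's theorem give the rate $\mathbb E_\nu\log(1+s)$. Channel knowledge is therefore worth less than one nat for every fading law. Its value is $\mathbb E_\nu q_s$ up to an error that vanishes with $\rho(\nu)$. For example, $\rho\to0$ for any fading combined with independent log-normal shadowing of growing spread.

**More layers do not suffice.** A server that retains only decoded SC layers has effective rate at most $\mathbb E_\nu R(s)$, by [11, Theorem 1]. Under log-uniform fading on $[1,2^M]$, (4) shows that it loses at least $\log(M/4)$ nats. The optimal loss tends to one nat.

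**Rayleigh fading.** At high mean SNR, the best infinite-layer SC is about 1.65 nats below ergodic capacity [4]. The rate $\mathsf C_\star$ is one nat below it, which is a gain of about 2.8 dB. Here $\rho=1/4$, so Theorem 4 does not assert that this gain is the largest possible.

## VII. Conclusion

For large models and widely uncertain channels, not knowing the SNR costs $s/(1+s)$ nats per complex channel use. This gives an exact gap of 4.34 dB for every Gaussian source of infinite rank, and it fixes the convergence constant of stateless FL. The loss of superposition coding is unbounded in the same regime.

The converse is nonasymptotic, but its error term decays slowly, and tightness is established only in the stated limits. We have not determined the optimal constant for a fixed finite rank or for a concentrated fading law. We also make no claim about encoding complexity. The spin-glass sampler of [21] is a natural starting point for that question.

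## Appendix: Proof of Lemma 3

Let $\mathcal G_{l,s}$ be generated by $(Y_{s'})_{s'\le s}$ and by the pairs $(\gamma_{l'i},\tilde X_{l'i})$ with $l'\le l$. Define
$$f_l(s)=\frac lnH(1)+s-\frac2nI(u;\mathcal G_{l,s}).$$
Since $I(\Omega,u;\tilde X)=nH(1)/2$, we have $f_n(0)=\frac2nI(\Omega;\tilde X)$. By [17], $f_l$ is convex, with $f_l'=\frac1n\mathbb E\|\mathbb E[u\mid\mathcal G_{l,s}]\|^2\in[0,1]$. The chain rule gives
$$n(f_l-f_{l-1})=H(1)-2I(u;\tilde X_l\mid\mathcal G_{l-1,s},\gamma_l)\in[0,H(1)].\tag{15}$$

By symmetry, $\mathbb E[u\mid Y_s]$ is parallel to $Y_s$. The cosine of the angle between $u$ and $Y_s$ tends to $\sqrt{q_s}$, so $f_0'(s)\to q_s$. Hence $f_0(s)\to s-\log(1+s)$ locally uniformly.

**Step 1: A comparison function.** Let $\Lambda$ be a Lipschitz constant of $H$ on $[0,1]$, and fix $0<\delta<1-\varrho$. For $t\in[0,1]$ and $s\ge0$, put
$$\phi(t,x)=x-(1-\varrho t)\log\Big(1+\frac{x}{1-\varrho t}\Big),$$
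$$\Phi(t,s)=\phi(t,s-\delta)+\big(s-\delta-\Lambda(1-t)\big)_+^2+\delta t.$$
Then $\partial_t\phi=\varrho H_*(\partial_x\phi)$, and $\partial_s\Phi<0$ for $s<\delta$. The $t$-derivative of the squared term is $\Lambda$ times its $s$-derivative. It follows that
$$\partial_t\Phi\ge H(\partial_s\Phi)+\delta\qquad\text{whenever }\partial_s\Phi\in[0,1].\tag{16}$$

The maximizers of $f_l(s)-\Phi(l/n,s)$ have $s$ in a fixed compact set. Suppose that, for all large $n$, a maximizer has $l=0$. Then
$$\limsup_nf_n(0)\le\Phi(1,0)+\delta=\phi(1,-\delta)+2\delta,$$
and letting $\delta\to0$ proves the lemma.

Otherwise, along a subsequence there are maximizers $(l_n,s_n)$ with $l_n\ge1$ and $(l_n/n,s_n)\to(t,s)$. Since $f_l'\ge0$, we have $s_n\ge\delta$. The first-order condition gives $q:=\partial_s\Phi(t,s)\in[0,1]$. Maximality in $l$ and (16) imply
$$\liminf_n\,n(f_{l_n}-f_{l_n-1})(s_n)\ge H(q)+\delta.\tag{17}$$
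We show that this is impossible.

**Step 2: The overlap concentrates.** Write $f=f_{l_n-1}$, $\mathcal G=\mathcal G_{l_n-1,s_n}$ and $m_x=\mathbb E[u\mid\mathcal G_{l_n-1,s_n+x}]$. Maximality and (15) give a constant $M$ such that
$$f(s_n+x)-f(s_n)\le qx+Mx^2+o(1),\qquad|x|\le\delta.$$
By convexity, $f'(s_n)\to q$, and $f'(s_n+\Delta)\le q+4M\Delta+o(1)$ for $0<\Delta\le\delta/2$. Since $m_x$ is a martingale,
$$\tfrac1n\mathbb E\|m_x-m_0\|^2\le4M\Delta+o(1),\qquad0\le x\le\Delta.\tag{18}$$

Let $b$ be the largest eigenvalue of $\operatorname{Cov}(u\mid\mathcal G)$. Linear estimation along its eigenvector, from an additional observation of SNR $\Delta$, reduces the squared error by $b^2/(b+1/\Delta)\ge b-1/\Delta$. Thus (18) gives $\mathbb Eb=o(n)$.

Let $u'$ be a conditionally independent copy of $u$ given $\mathcal G$. Both $\langle u,u'\rangle$ and $\langle u,m_0\rangle$ have conditional mean $\|m_0\|^2$ and conditional variance at most $3nb$.

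It remains to control $\|m_0\|^2$. Integrating over the sphere, set
$$\mathcal Z_s=\int\exp\Big(-\sum_{l<l_n,\,i}\frac{(\tilde X_{li}-\langle\gamma_{li},\psi_i(y)\rangle)^2}{2(1-\xi_i(1))}+\langle Y_s,y\rangle-\frac{sn}2\Big)dy.$$
By rotation invariance, $\mathbb E[\log\mathcal Z_s\mid u]$ is constant. Given $u$, regard $\log\mathcal Z_s$ as a function of $\gamma_{li}$, $Z_{li}$ and $B_s/\sqrt s$. Its expected squared gradients in these variables are at most $4/(1-\xi_i(1))$, $1$ and $sn$, respectively. For the first two bounds, note that the residual at a posterior sample has the same law as the residual at $u$. The Gaussian Poincaré inequality now gives $\operatorname{Var}\log\mathcal Z_s=O(n)$ for bounded $s$.

Itô's formula gives
$$\log\mathcal Z_{s_n+\Delta}-\log\mathcal Z_{s_n}=\frac12\int_0^\Delta\|m_x\|^2dx+\int_0^\Delta\langle m_x,d\tilde B_x\rangle,$$
where $\tilde B$ is the innovation Brownian motion. The last integral has variance at most $n\Delta$. Therefore $\frac1{n\Delta}\int_0^\Delta\|m_x\|^2dx$ has vanishing variance. By (18), it is within $O(\sqrt\Delta)+o(1)$ of $\|m_0\|^2/n$ in $L^1$. Letting $\Delta\to0$ proves that
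$$\frac{\|m_0\|^2}{n},\quad\frac{\langle u,m_0\rangle}{n},\quad\frac{\langle u,u'\rangle}{n}\ \longrightarrow\ q\quad\text{in probability}.\tag{19}$$

**Step 3: One more row.** Put $w_i=\psi_i(u)-\psi_i(m_0)$, and define $w_i'$ likewise from $u'$. Let $S_i=\langle\gamma_{l_ni},w_i\rangle$ and $e_i=\xi_i(1)-\xi_i(q)$. By (19),
$$\|w_i\|^2\to e_i,\qquad\|w_i-w_i'\|^2\to2e_i.$$

We use the random-projection argument of Diaconis and Freedman [22]. Let $\varphi(z)$ be the characteristic function of $S=(S_i)_{i\le A}$ given $(\mathcal G,\gamma_{l_n})$. Integrating over the independent vectors $\gamma_{l_ni}$ gives
$$\mathbb E\varphi(z)\to e^{-\sum_ie_iz_i^2/2},\qquad\mathbb E|\varphi(z)|^2\to e^{-\sum_ie_iz_i^2}.$$
Hence the conditional law of $S$ converges weakly, in probability, to $\mathcal N(0,\operatorname{diag}(e_i))$.

Up to a known shift, $\tilde X_{l_n}$ is $S$ plus independent Gaussian noise. Mutual information is nonnegative and weakly lower semicontinuous. By Fatou's lemma,
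$$\liminf_n2I(u;\tilde X_{l_n}\mid\mathcal G,\gamma_{l_n})\ge\sum_i\log\Big(1+\frac{e_i}{1-\xi_i(1)}\Big)=H(1)-H(q).$$
Together with (15), this contradicts (17). ∎

## References

[1] H. Baek, W. J. Yun, Y. Kwak, S. Jung, M. Ji, M. Bennis, J. Park, and J. Kim, "Joint superposition coding and training for federated learning over multi-width neural networks," arXiv:2112.02543, 2021.

[2] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, 1972.

[3] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

[4] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, 2003.

[5] C. T. K. Ng, D. Gündüz, A. Goldsmith, and E. Erkip, "Distortion minimization in Gaussian layered broadcast coding with successive refinement," arXiv:0705.3099.

[6] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, 2002; M. P. Wilson, K. Narayanan, and G. Caire, "Joint source channel coding with side information using hybrid digital analog codes," arXiv:0802.3851.

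[7] C. Tian, S. Diggavi, and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," arXiv:0906.3183; extending Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, 2006.

[8] L. Yu, H. Li, and W. Li, "Comments on 'Approximate characterizations for the Gaussian source broadcast distortion region'," *IEEE Trans. Inf. Theory*, 2016.

[9] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[10] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[11] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[12] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

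[13] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, 1989; Y. V. Fyodorov, "A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise," *J. Stat. Phys.*, 2019.

[14] M. Talagrand, "Free energy of the spherical mean field model," *Probab. Theory Relat. Fields*, 2006.

[15] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[16] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. Henri Lebesgue*, 2021.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[18] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

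[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[21] B. Huang, A. Montanari, and H. T. Pham, "Sampling from spherical spin glasses in total variation via algorithmic stochastic localization," arXiv:2404.15651.

[22] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.
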